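# Minimax Exponents for Policy Learning from Rollouts in Finite-Action Sobolev MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Yang, Wang and Wang bound the loss $\|Q^*-Q^\pi\|_\infty$ of kernel Q-iteration by $n^{-\alpha/(2\alpha+d)}$, up to logarithms, without assuming concentrability. They require Bellman updates to lie both in an RKHS and in a Hölder ball. We determine what is achievable when only the RKHS norm is bounded. Our setting is the periodic Sobolev RKHS of order $\alpha>d/2$, with finitely many actions, noisy rewards, a fixed discount factor and uniformly distributed starting points. We find the minimax exponent of $\|Q^*-Q^\pi\|_p$ for every $1\le p\le\infty$ and every fixed rollout length $m$. In supremum norm, the exponent $\alpha/(2\alpha+d)$ is attainable if and only if $m\ge2$ and $\alpha\ge3d/4$. With a generative model, the threshold becomes $\alpha\ge(1+\sqrt3)d/4$. In $\ell_1$ norm, every additional rollout step improves the exponent until an explicit length is reached. The upper bounds extend to all kernels with the same eigenvalue decay and bounded Lipschitz eigenfunctions.

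## 1 Introduction

Fitted Q-iteration solves a Markov decision process (MDP) through a sequence of regressions. Its classical analysis [11, 4] measures each regression error under the sampling distribution $\tau$. It then transfers the error to the distributions that policies visit, at the cost of a concentrability coefficient. On a continuous state space this coefficient can be infinite, for instance when all transitions lead to a single state.

Yu, Yang, Wang and Wang [18] avoid the coefficient by working in supremum norm. They draw rollouts of length $m$ from $\tau$ and fit a ridge regression in a reproducing kernel Hilbert space (RKHS) of smoothness $\alpha$ on $[0,1]^d$. Their Assumption 3 places the regression targets in the RKHS and also in an $\alpha$-Hölder ball. The second requirement matters for regression. Define

$$\xi_+=\frac{\alpha}{2\alpha+d},\qquad \xi_-=\frac{2\alpha-d}{4\alpha},\qquad \beta=\frac d{2\alpha},\qquad b=\frac{2d}{2\alpha+d}. \tag{1}$$

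Supremum-norm regression has exponent $\xi_+$ on a Hölder ball, but only $\xi_-$ on a Sobolev ball [12]. As $\alpha\downarrow d/2$, the former tends to $1/4$ and the latter to $0$. We ask whether the policy guarantee of [18] can survive without the Hölder bound.

Existing results leave this open. Yeh et al. [17] obtain the exponent $\xi_-$ for $\|V^*-V^\pi\|_\infty$ with a generative model, and deduce its optimality from bandits with continuous actions. Long and Han [10] bound the error of kernel reinforcement learning through a variational quantity, which they control by concentrability or by the supremum norm. They also give a finite-action example with a curse of dimensionality. Hu and Simchi-Levi [8] determine the minimax regret in a Sobolev model whose state occupancies have bounded densities. Haußmann et al. [7] obtain matching exponents for continuous actions and classes of polylogarithmic entropy. To our knowledge, no earlier work identifies how the minimax exponent depends on the rollout length.

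For the finite-action Sobolev model of Section 4, we prove the following exponents for the loss $\|Q^*-Q^\pi\|_{p,\tau}$. The upper and lower bounds agree up to logarithmic factors.

| Data | Norm | Minimax exponent | Equals $\xi_+$ exactly when |
|---|---|---|---|
| Rollouts, $m=1$ | any $p$ | $\xi_-$ | never |
| Rollouts, $m\ge2$ | $p=\infty$ | $\min\{\xi_+,\ \xi_-+\beta(1-b)\}$ | $\alpha\ge3d/4$ |
| Rollouts, any $m$ | $p=1$ | $\min\{\xi_+,\ \xi_-+\beta(1-b^{m-1})\}$ | $b^{m-1}\le1-b/4$ |
| Generative model | $p=\infty$ | $\min\{\xi_+,\ \xi_-+1-b\}$ | $\alpha\ge(1+\sqrt3)d/4$ |

We make three contributions. First, we construct a chain of narrowing gates that limits every rollout learner, even one that knows the transitions. Second, we show that this chain is the worst case: the RKHS condition forces random rollouts to cover what any policy can reach, in a weak but sufficient sense. Third, we find the exponent under arbitrary adaptive queries. Below the second threshold, no sampling scheme can replace the Hölder bound.

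Several tools are borrowed. Our regression step is a form of the pointwise adaptation of Lepski, Mammen and Spokoiny [9] and of Goldenshluger and Nemirovski [6]; see [2] for a global version with kernels. The two regimes in each exponent reflect Nemirovski's elbow in $\ell_p$ regression [12]. The ridge estimates are of a standard type [5]. Comparing a policy with uniform actions one step back is familiar from low-rank MDPs [1].

## 2 Background

### 2.1 Reinforcement Learning

Let $\mathcal S=[0,1]^d$, let $\mathcal A$ have $2\le A<\infty$ elements, and put $\mathcal X=\mathcal S\times\mathcal A$. A transition from $x\in\mathcal X$ returns a reward $R\in[-1,1]$ with mean $r(x)$ and a state $s'\sim P(\cdot\mid x)$. The discount factor is $\gamma\in(0,1)$, and $V_{\max}=1/(1-\gamma)$. We write $PV(x)=\int V\,dP(\cdot\mid x)$ and $TQ=r+\gamma P\max_aQ(\cdot,a)$. The value functions $V^\pi,Q^\pi,V^*,Q^*$ have their usual meanings.

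The loss of a policy is $\|Q^*-Q^\pi\|_{p,\tau}$, the norm in $L^p(\tau)$. For $p=\infty$ we use the supremum norm, which gives the loss of [18].

**Rollouts and generative models.** As in [18, 15], a rollout of length $m$ is a sequence
$$x_0,R_0,x_1,R_1,\dots,x_{m-1},R_{m-1},s_m,\qquad x_t=(s_t,a_t),\quad x_0\sim\tau.$$
A *rollout learner* observes $n$ rollouts in total, and may select the actions after $a_0$ using everything seen so far. A *generative learner* observes $n$ transitions from adaptively chosen points of $\mathcal X$. Both may randomize, and both return a policy $\hat\pi$.

### 2.2 Reproducing Kernel Hilbert Space

Let $\mathcal F$ be an RKHS on $\mathcal S$, and let $\mathcal H=\mathcal F^{\mathcal A}$ with $\|g\|_{\mathcal H}^2=\sum_a\|g(\cdot,a)\|_{\mathcal F}^2$. Its kernel is
$$\mathcal K(x,y)=\sum_{i\ge1}\eta_i\varphi_i(x)\varphi_i(y),\qquad\eta_i>0,$$
where the $\varphi_i$ are orthonormal in $L^2(\ell)$ for a known distribution $\ell$ on $\mathcal X$. For $g=\sum_ic_i\sqrt{\eta_i}\varphi_i$ we have $\|g\|_{\mathcal H}^2=\sum c_i^2$ and $\|g\|_{2,\ell}^2=\sum\eta_ic_i^2$.

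We assume $\alpha>d/2$ throughout, so $\beta,b\in(0,1)$. With $\theta=\alpha/d-1/2$, the constants in (1) satisfy
$$b=\frac{2\beta}{1+\beta},\quad \xi_+=\frac1{2(1+\beta)},\quad \xi_-=\frac{1-\beta}2=\beta\theta,\quad \xi_+-\xi_-=\frac{\beta b}4,\quad b\theta=1-b. \tag{2}$$

## 3 Q-Iteration with Clipped Ridge Regression

### 3.1 Regression Step

Given $N\ge2$ observations $(x_i,y_i)$, set
$$\lambda_j=2^{-j}N^{-1/(1+\beta)},\qquad \sigma_j=(N\lambda_j^\beta)^{-1/2},\qquad 0\le j\le J,$$
where $J$ is the last index with $\lambda_J\ge1/N$. Compute the ridge fits
$$\hat f_j=\operatorname*{argmin}_{g\in\mathcal H}\ \frac1N\sum_{i=1}^N(y_i-g(x_i))^2+\lambda_j\|g\|_{\mathcal H}^2 .$$

The fits are combined pointwise, using thresholds $t_0,\dots,t_J$. Start with $\tilde f_0=\hat f_0$. For $j\ge1$, let $\tilde f_j(x)$ be the point nearest to $\tilde f_{j-1}(x)$ in the interval
$$[\hat f_j(x)-t_j,\ \hat f_j(x)+t_j].$$
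The output $\tilde f$ is $\tilde f_J$ truncated to $[-V_{\max},V_{\max}]$.

### 3.2 Implementation with Rollouts

Unlike [18], we also use the interior states of a rollout as regression inputs.

**Algorithm 1** (for $n\ge2V_{\max}$)

1. Collect $n$ rollouts, choosing $a_1,\dots,a_{m-1}$ uniformly at random.
2. Let $K$ be the largest integer with $(1-\gamma)\gamma^{K-1}n\ge2$. Form disjoint batches of $N_k=\lfloor(1-\gamma)\gamma^{K-k}n\rfloor$ rollouts, $1\le k\le K$. Set $Q_0=0$.
3. For $k=1,\dots,K$, take one transition $(x,R,s')$ at an independent uniform time from each rollout of batch $k$. Label it $y=R+\gamma\max_aQ_{k-1}(s',a)$. Let $Q_k$ be the output of the regression step with $t_j=C_1\sigma_j\sqrt{j+1}$.
4. Return a greedy policy $\hat\pi$ for $Q_K$.

The algorithm solves $O(\log^2n)$ ridge regressions and does not depend on $p$.

### 3.3 Implementation with a Generative Model

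We run the same iteration, with batch sizes computed from $n/2$. Iteration $k$ first spends $N_k$ queries to find a distribution $\rho$ on states that are easy to reach, as specified in Appendix D. It then regresses on $N_k$ fresh transitions from $(\ell+\rho)/2$, with $t_j=C_1\sigma_j\sqrt{\log N_k}$. We do not claim that $\rho$ can be computed efficiently.

## 4 Theoretical Results

**Assumption 1.** *For all $i$, we have $\eta_i\le C_0i^{-2\alpha/d}$, $\|\varphi_i\|_\infty\le C_0$ and $|\varphi_i(s,a)-\varphi_i(s',a)|\le C_0i\|s-s'\|$.*

**Assumption 2.** *We have $\|r\|_{\mathcal H}\le L$, and $\|PV\|_{\mathcal H}\le L\|V\|_\infty$ for every bounded Borel function $V$.*

**Assumption 3.** *We have $\tau\ge c_0\ell$ for some $c_0>0$.*

Assumptions 1 and 3 correspond to Assumptions 1, 2 and 4 of [18]. Assumption 2 is the quantitative form of their condition that $T_\pi Q\in\mathcal H$ for all $Q\in\mathcal H$ and all policies $\pi$, where $T_\pi$ is the Bellman operator of $\pi$.

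To see this, suppose that $\mathcal F$ contains the constants, and fix an action $\bar a$. Taking $Q=0$ gives $r\in\mathcal H$. Taking $Q=\mathbf 1\{a=\bar a\}$ and $\pi(\bar a\mid s)=V(s)\in[0,1]$ gives $PV\in\mathcal H$. The closed graph theorem then supplies a finite $L$. Our constants depend on this $L$ in place of the Hölder radius.

The lower bounds concern the **Sobolev model**, in which

- $\mathcal F$ is the periodic Sobolev space, with $\|f\|_{\mathcal F}^2=\sum_{k\in\mathbb Z^d}(1+|k|^2)^\alpha|\hat f(k)|^2$;
- $\tau=\ell$ is uniform on $\mathcal X$;
- $L$ is any number greater than $\|1\|_{\mathcal H}=\sqrt A$.

This is the Matérn kernel in the Fourier basis, the example given in [18]. It satisfies Assumptions 1 and 3.

Constants $c,C>0$ may depend on $d,\alpha,\gamma,A,m,p,L,c_0,C_0$, but not on the sample size or the MDP. For $m\ge1$ and $1\le p\le\infty$, define
$$\omega=1-\max\{b^{m-1},\ b(1-1/p)\},\qquad \xi(m,p)=\min\{\xi_+,\ \xi_-+\beta\omega\}. \tag{3}$$

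**Theorem 4** (lower bound for rollouts). *In the Sobolev model, for all large $n$ and every rollout learner, some MDP satisfying Assumption 2 has*
$$\mathbb E\|Q^*-Q^{\hat\pi}\|_{p,\tau}\ge c\,n^{-\xi(m,p)}.$$
*This holds even if the learner is given $P$.*

**Theorem 5** (upper bound for rollouts). *Under Assumptions 1–3, Algorithm 1 with a sufficiently large constant $C_1$ satisfies*
$$\mathbb E\|Q^*-Q^{\hat\pi}\|_{p,\tau}\le C\,n^{-\xi(m,p)}\cdot\begin{cases}1,&\omega>b/4,\\ (\log n)^{3/2},&\omega=b/4,\\ (\log n)^{1/2},&\omega<b/4.\end{cases}$$

**Theorem 6** (generative model). *Let $\xi_{\rm gen}=\min\{\xi_+,\ \xi_-+1-b\}$, and let $n$ be large. Under Assumptions 1 and 2, the learner of Section 3.3 with a sufficiently large constant $C_1$ satisfies*
$$\mathbb E\|Q^*-Q^{\hat\pi}\|_\infty\le Cn^{-\xi_{\rm gen}}(\log n)^{5/2}.$$
*In the Sobolev model, every generative learner has $\mathbb E\|Q^*-Q^{\hat\pi}\|_\infty\ge cn^{-\xi_{\rm gen}}$ on some MDP satisfying Assumption 2.*

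By (2), $\xi(m,p)=\xi_+$ exactly when $\omega\ge b/4$. For $p=\infty$ and $m\ge2$, this reads $b\le4/5$, that is, $\alpha\ge3d/4$. When $\alpha>3d/4$, rollouts of length two attain $n^{-\alpha/(2\alpha+d)}$ with neither the Hölder bound nor the logarithm of [18]. This is optimal up to a constant in the Sobolev model. Longer rollouts never improve the supremum-norm exponent.

Similarly, $\xi_{\rm gen}=\xi_+$ exactly when $\beta^2+2\beta\le2$, that is, $\alpha\ge(1+\sqrt3)d/4$. For example, take $d=4$ and $\alpha=5/2$. The supremum-norm exponents are $9/90$ for single transitions, $17/90$ for longer rollouts and $19/90$ for a generative model, while $\xi_+=25/90$.

For $p=1$, the exponent increases strictly with $m$ until
$$m^*=1+\left\lceil\frac{\log(1-b/4)}{\log b}\right\rceil .$$
At the smoothness of the Laplace kernel, $\alpha=(d+1)/2$, we have $\xi(m,1)\le m/(2d+2)$ and $\xi(m^*,1)>1/4$, with $m^*\sim2d\log(4/3)$. Rollouts of length proportional to $d$ are therefore necessary and sufficient to keep this exponent bounded away from zero.

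These gains concern the action values of the returned policy. Estimating $Q^*$ itself in supremum norm, or controlling $\|V^*-V^{\hat\pi}\|_\infty$, is still limited to the exponent $\xi_-$ (Appendix C.3). An analysis that passes through $\|Q_k-Q^*\|_\infty$ therefore cannot prove them.

Logarithmic gaps remain when $\omega\le b/4$ and in Theorem 6. We have not optimized the constants in $\gamma$, $d$, $A$ or $m$. All proofs are in the supplementary material.

# Supplementary Material

## A Kernel and Regression Estimates

**Lemma 7** (kernel estimates). *Under Assumption 1, the following hold for all $g\in\mathcal H$, $\lambda>0$ and $N\ge2$.*

*(i) We have $\sum_i\eta_i/(\eta_i+\lambda)\le C\lambda^{-\beta}$ and $\|g\|_\infty^2\le C\lambda^{-\beta}(\|g\|_{2,\ell}^2+\lambda\|g\|_{\mathcal H}^2)$.*

*(ii) We have $\|g\|_\infty\le C\|g\|_{1,\ell}^{1-b}\|g\|_{\mathcal H}^b$.*

*(iii) The terms of $g$ with index above $D$ sum to at most $CD^{-\theta}\|g\|_{\mathcal H}$ in supremum norm. There is a set $\mathcal X_N\subset\mathcal X$, independent of $g$, with $\log|\mathcal X_N|\le C\log N$ and*
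$$\|g\|_\infty\le\max_{\mathcal X_N}|g|+N^{-2}\|g\|_{\mathcal H}.$$

*Proof.* (i) The sum is at most $\int_0^\infty\min\{1,C_0u^{-1/\beta}/\lambda\}\,du\le C\lambda^{-\beta}$. By Cauchy–Schwarz,
$$g(x)^2\le C_0^2\sum_i\frac{\eta_i}{\eta_i+\lambda}\cdot\sum_i(\eta_i+\lambda)c_i^2.$$

(ii) For $g\neq0$, use (i) with $\lambda=\|g\|_{2,\ell}^2/\|g\|_{\mathcal H}^2$. Since $\|g\|_{2,\ell}^2\le\|g\|_{1,\ell}\|g\|_\infty$, this gives $\|g\|_\infty^{1+\beta}\le C\|g\|_{1,\ell}^{1-\beta}\|g\|_{\mathcal H}^{2\beta}$.

(iii) The tail bound follows from Cauchy–Schwarz and $\sum_{i>D}\eta_i\le CD^{-2\theta}$. The sum of the first $D$ terms is $CD\|g\|_{\mathcal H}$-Lipschitz in $s$. Take $D$ polynomial in $N$, and take a grid of polynomially small mesh. ∎

In the rest of this appendix, $(x_i,y_i)_{i\le N}$ are i.i.d. with $x_i\sim\mu\ge c\ell$ and $|y_i|\le V_{\max}$. The regression function $f$ satisfies $\|f\|_\infty\le V_{\max}$ and $\|f\|_{\mathcal H}\le LV_{\max}$.

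These conditions hold in each iteration of both algorithms, conditionally on the earlier data, with $f=TQ_{k-1}$. Put $w_j=\lambda_j/\sigma_j^2$. Then
$$w_j=2^{-j(1+\beta)},\qquad\sigma_j=N^{-\xi_+}w_j^{-b/4},\qquad w_J\asymp N^{-\beta},\qquad J+1\asymp\log N. \tag{4}$$

**Lemma 8** (bias and noise). *We can write $\hat f_j-f=B_j+Z_j$, where $B_j$ depends only on $f$ and the inputs. There is an event $\Omega$, determined by the inputs, with $\mathbb P(\Omega^c)\le C/N$, on which the following hold. Probabilities in (b) and (c) are conditional on the inputs.*

*(a) For every $j$, $\|B_j\|_{2,\mu}^2+\lambda_j\|B_j\|_{\mathcal H}^2\le C\lambda_j$.*

*(b) For every $j$, $x$ and $u>0$, $\mathbb P(|Z_j(x)|>u\sigma_j)\le2e^{-u^2/C}$.*

*(c) With probability at least $1-1/N$, $\|Z_j\|_\infty\le C\sigma_j\sqrt{\log N}$ for all $j$.*

*Proof.* Let $\|\cdot\|_N$ be the empirical $L^2$ norm. Choose $D$ polynomial in $N$ so that the tail in Lemma 7(iii) is at most $N^{-1/2}\|g\|_{\mathcal H}$. Put $\phi=(\sqrt{\eta_i}\varphi_i)_{i\le D}$ and $S=\mathbb E_\mu\phi\phi^\top+I/N$. The matrices
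$$X_i=N^{-1}S^{-1/2}\big(\phi(x_i)\phi(x_i)^\top+I/N\big)S^{-1/2}$$
are independent and positive semidefinite, and their means sum to $I$. By Lemma 7(i), their norms are at most $R_N=CN^{\beta-1}$.

For such matrices, the Chernoff bound [16, Theorem 1.1] gives $\sum X_i\succeq I/2$ except with probability $De^{-1/(8R_N)}\le C/N$. Call this event $\Omega$. Splitting $g$ at index $D$ shows that, on $\Omega$,
$$\|g\|_{2,\mu}^2\le8\|g\|_N^2+12\|g\|_{\mathcal H}^2/N\qquad\text{for all }g\in\mathcal H.$$

Fix $\lambda=\lambda_j\ge1/N$. Let $\hat\Sigma=N^{-1}\sum_i\mathcal K_{x_i}\otimes\mathcal K_{x_i}$, where $\mathcal K_x=\mathcal K(x,\cdot)$, and write
$$[g]^2=\langle g,(\hat\Sigma+\lambda)g\rangle_{\mathcal H}=\|g\|_N^2+\lambda\|g\|_{\mathcal H}^2.$$
On $\Omega$, the preceding inequality and Lemma 7(i) give
$$\|g\|_{2,\mu}^2+\lambda\|g\|_{\mathcal H}^2\le13[g]^2,\qquad\|g\|_\infty\le C\lambda^{-\beta/2}[g]. \tag{5}$$

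With $\epsilon_i=y_i-f(x_i)$, the normal equations give the decomposition
$$B_j=-\lambda(\hat\Sigma+\lambda)^{-1}f,\qquad Z_j=(\hat\Sigma+\lambda)^{-1}N^{-1}\sum_i\epsilon_i\mathcal K_{x_i}.$$
Since $[B_j]^2\le\lambda\|f\|_{\mathcal H}^2$, part (a) follows from (5).

Let $k_x=(\hat\Sigma+\lambda)^{-1}\mathcal K_x$. By (5), $[k_x]^2=k_x(x)\le C\lambda^{-\beta/2}[k_x]$, so $\|k_x\|_N^2\le C\lambda^{-\beta}$. Now $Z_j(x)=N^{-1}\sum_i\epsilon_ik_x(x_i)$, and the $\epsilon_i$ are conditionally independent, centered and bounded. Hoeffding's inequality proves (b).

For (c), take a union bound over $j$ and $\mathcal X_N$. Then apply Lemma 7(iii), using $\|Z_j\|_{\mathcal H}\le CN$. ∎

**Lemma 9** (clipping). *Let $E_j=\{x:|\hat f_j(x)-f(x)|>t_j\}$. For either choice of thresholds in Section 3, on the intersection of $\Omega$ and the event in Lemma 8(c),*
$$|\tilde f-f|\le t_0+C\sum_{j=0}^Jt_j\mathbf 1_{E_j}.$$

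*Proof.* Projection onto an interval containing $f(x)$ cannot increase the distance to $f(x)$. If $x$ lies in no $E_j$, the error is therefore at most $t_0$.

Otherwise let $j$ be the last index with $x\in E_j$. If $j<J$, both $\tilde f_{j+1}(x)$ and $f(x)$ lie in interval $j+1$, and all later intervals contain $f(x)$. The error is then at most $2t_{j+1}\le Ct_j$.

If $j=J$, the error is at most $t_J+\|B_J\|_\infty+\|Z_J\|_\infty$. Lemmas 7(i) and 8(a) give $\|B_J\|_\infty^2\le C\lambda_J^{1-\beta}\le C\sigma_J^2$. Since $t_J\ge c\sigma_J\sqrt{\log N}$, the error is at most $Ct_J$. ∎

## B Proof of Theorem 5

For bounded Borel $f$ on $\mathcal X$, define
$$Mf=P\max_af(\cdot,a),\qquad Uf=P\Big(\frac1A\sum_af(\cdot,a)\Big),\qquad\Lambda(f)=\sup_{t\ge1}\big\|M^t|f|\big\|_{p,\tau}.$$
The operator $M$ is monotone, subadditive and positively homogeneous, with $M1=1$. Hence $\Lambda$ is a seminorm, monotone in $|f|$, with $\Lambda(1)=1$ and $\Lambda(M|f|)\le\Lambda(f)$. Also, $Mf\le A\,Uf$ for $f\ge0$.

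**Lemma 10** (error propagation). *Let $Q_0=0$ and $e_k=Q_k-TQ_{k-1}$, and let $\pi$ be greedy for $Q_K$. Then*
$$\|Q^*-Q^\pi\|_{p,\tau}\le\frac{2\gamma}{1-\gamma}\Big(\sum_{k=1}^K\gamma^{K-k}\Lambda(e_k)+\gamma^KV_{\max}\Big).$$

*Proof.* This is the usual argument [11], keeping the first transition. Put $W_k=|Q_k-Q^*|$. Then $W_k\le|e_k|+\gamma MW_{k-1}$, so $\Lambda(W_K)$ is at most the expression in parentheses.

Let $G=Q^*-Q^\pi=\gamma P(V^*-V^\pi)$. Greediness gives
$$V^*(s)-V^\pi(s)\le2\max_aW_K(s,a)+\max_aG(s,a).$$
Thus $G\le2\gamma MW_K+\gamma MG$. Iterating yields $0\le G\le2\sum_{t\ge1}\gamma^tM^tW_K$, and we take norms. ∎

The inputs in Algorithm 1 have law $\mu=m^{-1}\sum_{t=0}^{m-1}\tau U^t\ge(c_0/m)\ell$. The next lemma takes the place of a concentrability assumption.

**Lemma 11** (coverage by rollouts). *For every Borel set $F\subset\mathcal X$, we have $\Lambda(\mathbf 1_F)\le C\mu(F)^\omega$, where $0^0=1$.*

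*Proof.* If $m=1$, then $\omega=0$ and the claim is immediate. Otherwise put $g_t=U^t\mathbf 1_F$. For $1\le t\le m-1$, the definition of $\mu$ and Assumption 2 give
$$\|g_t\|_{1,\tau}\le m\mu(F),\qquad\|g_t\|_{\mathcal H}\le L\|g_{t-1}\|_\infty.$$
By Lemma 7(ii) and Assumption 3,
$$\|g_t\|_\infty\le C\mu(F)^{1-b}\|g_{t-1}\|_\infty^b.$$
Starting from $\|g_0\|_\infty\le1$, induction gives $\|g_t\|_\infty\le C\mu(F)^{1-b^t}$. Hence, for $1\le t\le m-1$,
$$\|M^t\mathbf 1_F\|_{p,\tau}\le A^t\|g_t\|_{1,\tau}^{1/p}\|g_t\|_\infty^{1-1/p}\le C\mu(F)^{1-b^t(1-1/p)}.$$
For $t\ge m$,
$$\|M^t\mathbf 1_F\|_\infty\le\|M^{m-1}\mathbf 1_F\|_\infty\le C\mu(F)^{1-b^{m-1}}.$$
All these exponents are at least $\omega$. ∎

*Proof of Theorem 5.* Consider one iteration, with batch size $N$ and error $e=\tilde f-f$. We have
$$E_j\subset\{|B_j|>t_j/2\}\cup\{|Z_j|>t_j/2\}.$$
Apply Markov's inequality with Lemma 8(a) to the first set, and Fubini's theorem with Lemma 8(b) to the second. For large $C_1$,
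$$\mathbb E[\mu(E_j)\mathbf 1_\Omega]\le C\lambda_j/t_j^2+2e^{-C_1^2(j+1)/C}\le Cw_j.$$

The event of Lemma 9 fails with probability at most $C/N$, and $|e|\le2V_{\max}$ always. Lemmas 9 and 11, Jensen's inequality and (4) now give
$$\mathbb E\Lambda(e)\le\frac CN+t_0+C\sum_{j=0}^Jt_jw_j^\omega\le CN^{-\xi_+}\sum_{j=0}^J\sqrt{j+1}\;w_j^{\omega-b/4}.$$
The last sum is

- $O(1)$ if $\omega>b/4$;
- $O((\log N)^{3/2})$ if $\omega=b/4$;
- $O(N^{\beta(b/4-\omega)}\sqrt{\log N})$ if $\omega<b/4$.

By (2), $\mathbb E\Lambda(e)$ is therefore at most $CN^{-\xi}$ times the stated logarithmic factor, where $\xi=\xi(m,p)<1/2$.

Finally, $\gamma^K\le C/n$ and
$$\sum_k\gamma^{K-k}N_k^{-\xi}\le Cn^{-\xi}\sum_k\gamma^{(K-k)(1-\xi)}\le Cn^{-\xi}. \tag{6}$$
Lemma 10 completes the proof. ∎

## C Lower Bounds

We use the methods of Le Cam and Assouad [3]. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that has compact support in $(-\frac12,\frac12)^d$ and equals $1$ on $[-\frac14,\frac14]^d$.

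For a cube $D\subset\mathcal S$ with center $z$ and side $h$, put $\psi_D(s)=\psi((s-z)/h)$. Let $u_D$ be the uniform distribution on the concentric cube of side $h/2$, where $\psi_D=1$. For $k$ cubes of side $h$ with disjoint interiors,
$$\Big\|\sum_{i=1}^k\pm\psi_{D_i}\Big\|_{\mathcal F}\le C\sqrt k\,h^{d/2-\alpha}. \tag{7}$$
For integer orders this follows by scaling. For other orders, apply Hölder's inequality to the Fourier coefficients between the orders $0$ and $\lceil\alpha\rceil$. In particular, with $|D|$ denoting volume,
$$g_D=\kappa|D|^\theta\psi_D\quad\text{satisfies}\quad\|g_D\|_{\mathcal F}\le C\kappa.$$
The constant $\kappa\in(0,1/2]$ will be chosen small, independently of $n$. Constants denoted by $C$ in this appendix do not depend on $\kappa$.

In all our instances, rewards take values $\pm1$ and are independent of the next state given $x$. The Kullback–Leibler divergence between such rewards with means $v$ and $-v$ is at most $4v^2$ when $|v|\le1/2$. Transitions do not depend on the action, so
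$$Q^*-Q^\pi=\sum_{t\ge1}\gamma^tP^t\Delta^\pi,\qquad\Delta^\pi(s)=\max_ar(s,a)-\sum_a\pi(a\mid s)r(s,a). \tag{8}$$

Suppose that two instances share $P$ and have rewards $r_\pm(s,a)=\pm g(s)\mathbf 1\{a=\bar a\}$ with $g\ge0$. Then $\Delta_+^\pi+\Delta_-^\pi=g$ for every $\pi$. By (8) and the triangle inequality, the two losses of any policy sum to at least $\gamma^t\|P^tg\|_{p,\tau}$. If the two laws of the data are within total variation $1/2$, it follows that
$$\max_\pm\mathbb E_\pm\|Q^*-Q^{\hat\pi}\|_{p,\tau}\ge\tfrac14\gamma^t\|P^tg\|_{p,\tau}\qquad\text{for every }t\ge1. \tag{9}$$

### C.1 The exponent is at most $\xi_+$

This standard argument covers both kinds of learner; put $m=1$ for a generative learner. Let every $P(\cdot\mid x)$ be uniform on $\mathcal S$. Partition $\mathcal S$ into cubes $D_i$ of side $h=1/\lceil n^{1/(2\alpha+d)}\rceil$. For a sign vector $\varepsilon$, set
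$$r_\varepsilon(s,a)=\kappa h^\alpha\sum_i\varepsilon_i\psi_{D_i}(s)\mathbf 1\{a=\bar a\}.$$
Assumption 2 holds for small $\kappa$, by (7). By (8), the loss equals $\frac\gamma{1-\gamma}\int\Delta^{\hat\pi}$.

Let $n_i$ count the observed transitions from $D_i$, so that $\sum_in_i=mn$. By the chain rule, the divergence caused by flipping $\varepsilon_i$ is at most $4\kappa^2h^{2\alpha}\mathbb E_\varepsilon n_i$. Its average over $i$ is at most $4m\kappa^2$. By Pinsker's and Jensen's inequalities, the average total variation is at most $1/2$ for small $\kappa$.

For any policy, the contributions of $D_i$ to $\int\Delta^\pi$ before and after the flip sum to $\kappa h^{\alpha+d}\int\psi$. Summing over $i$ and averaging over $\varepsilon$ gives an expected loss of at least $ch^\alpha\ge cn^{-\xi_+}$.

### C.2 A chain of gates: proof of Theorem 4

Put $w=n^{-\beta}$. For large $n$, choose disjoint cubes $D_0,\dots,D_m,D_*$ with
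$$|D_j|=w^{b^j}\quad(0\le j<m),\qquad|D_m|=|D_*|=4^{-d}.$$
Write $g_j=g_{D_j}$, $u_j=u_{D_j}$ and $u_*=u_{D_*}$. Define
$$P(\cdot\mid s,a)=u_*+\sum_{j=1}^mg_j(s)(u_{j-1}-u_*),\qquad r_\pm(s,a)=\pm g_0(s)\mathbf 1\{a=\bar a\}.$$
Thus gate $D_j$ leads to $D_{j-1}$ with probability $g_j(s)$, and every other transition leads to the sink $D_*$. We have
$$\|PV\|_{\mathcal H}\le\sqrt A(1+Cm\kappa)\|V\|_\infty,\qquad\|r_\pm\|_{\mathcal H}\le C\kappa,$$
so Assumption 2 holds for small $\kappa$.

Since $b\theta=1-b$, the gate heights telescope:
$$\prod_{j=1}^t|D_j|^\theta=\prod_{j=1}^tw^{b^{j-1}-b^j}=w^{1-b^t}\qquad(0\le t<m). \tag{10}$$

*Information.* Rewards are observed at times $t<m$. A rollout is in $D_0$ at such a time only if it started in $D_t$ and passed gates $t,\dots,1$. By (10), this has probability at most
$$|D_t|\,w^{1-b^t}=w,$$
whatever the actions. The divergence between the two laws of the data is therefore at most
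$$nm\cdot w\cdot4\kappa^2w^{2\theta}=4m\kappa^2,$$
because $1+2\theta=1/\beta$. Hence (9) applies for small $\kappa$.

*Loss.* Each $g_j$ equals $\kappa|D_j|^\theta$ on the support of $u_j$. By (10),
$$P^tg_0\ge\kappa^t\,w^{\theta+1-b^{t-1}}g_t\qquad(1\le t\le m).$$
Taking $t=m$ and using $\|g_m\|_{p,\tau}\ge c$ gives an expected loss of at least $cw^{\theta+1-b^{m-1}}$.

If $m\ge2$, we may also take $t=1$. Here $\|g_1\|_{p,\tau}\ge cw^{b(\theta+1/p)}$, which gives an expected loss of at least $cw^{\theta+1-b(1-1/p)}$.

The larger of the available bounds is $cw^{\theta+\omega}=cn^{-\xi_--\beta\omega}$. Together with Appendix C.1, this proves Theorem 4. Within each construction all instances share $P$, so revealing $P$ does not help. ∎

### C.3 A hidden gate: the lower bound in Theorem 6

Fix a cube $D_*$ of side $1/4$. In the null MDP, every transition has law $u_*$ and every reward has mean zero. Outside $D_*$, place at least $cn^\beta$ cubes of volume $n^{-\beta}$ and at least $cn^b$ cubes of volume $n^{-b}$, all disjoint.

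Run the learner on the null MDP. Some cube $D_0$ of the first family receives at most $Cn^{1-\beta}$ queries in expectation. Some cube $D_1$ of the second family receives at most $Cn^{1-b}$. With $g_j=g_{D_j}$, define two alternatives by
$$P(\cdot\mid s,a)=u_*+g_1(s)(u_{D_0}-u_*),\qquad r_\pm(s,a)=\pm g_0(s)\mathbf 1\{a=\bar a\}.$$
They satisfy Assumption 2, as in Appendix C.2.

For one query at state $s$, the divergence from the null to either alternative is at most
$$-\log(1-g_1(s))-\tfrac12\log(1-g_0(s)^2)\le2g_1(s)+g_0(s)^2.$$
Since $\|g_1\|_\infty=\kappa n^{-(1-b)}$ and $\|g_0\|_\infty^2=\kappa^2n^{-(1-\beta)}$, the total divergence is at most $C\kappa$. For small $\kappa$, each alternative is within total variation $1/4$ of the null, so (9) applies. Finally,
$$\|Pg_0\|_\infty=\kappa^2n^{-\xi_--(1-b)}.$$
Together with Appendix C.1, this proves the lower bound. ∎

For the same pair, $\|Q_+^*-Q_-^*\|_\infty\ge\|g_0\|_\infty$, because the action gaps are $g_0$ and $-g_0$. The two values of $\|V^*-V^\pi\|_\infty$ also sum to at least $\|g_0\|_\infty=\kappa n^{-\xi_-}$. This proves the limitation stated in Section 4. It covers rollout learners too, since a generative learner can simulate their data with $mn$ queries.

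## D Proof of the Upper Bound in Theorem 6

Here $p=\infty$, so $\Lambda(\mathbf 1_F)\le A\,q(F)$, where $q(F)=\|U\mathbf 1_F\|_\infty$. Fix an iteration with batch size $N$. We list the sets on which the regression might fail, estimate how easily each is reached, and sample accordingly.

**Step 1: candidate sets.** The regression design is $\mu=(\ell+\rho)/2\ge\ell/2$. Whatever $\rho$ is, Lemma 8(a) places $B_j$ in the ellipsoid
$$\mathcal E_j=\{g\in\mathcal H:\|g\|_{2,\ell}^2+\lambda_j\|g\|_{\mathcal H}^2\le C_2\lambda_j\}$$
for a fixed constant $C_2$. Choose $C_1$ so large that $2\sqrt{C_2}N^{-2}\le t_j/8$, and that Lemma 8(c) gives $\|Z_j\|_\infty\le t_j/4$.

We use the dual Sudakov inequality [13], combined with the usual bound on Gaussian maxima. If $v_1,\dots,v_k$ have norm at most $\varsigma$ in a Hilbert space, its unit ball contains a $u$-net for the seminorm $\max_i|\langle\cdot,v_i\rangle|$ of log-cardinality at most $C\varsigma^2u^{-2}\log(2k)$.

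Apply this to the Hilbert norm with unit ball $\mathcal E_j$, to the evaluations at points of $\mathcal X_N$, and to $u=t_j/8$. Lemma 7(i) gives $\varsigma^2\le C\lambda_j^{1-\beta}$. By Lemma 7(iii), we obtain a supremum-norm $t_j/4$-net $\mathcal G_j$ of $\mathcal E_j$ with
$$\log|\mathcal G_j|\le C\lambda_j^{1-\beta}/\sigma_j^2=CN\lambda_j.$$
Let $\mathcal C_j$ consist of the sets $\{|g|>t_j/2\}$ for $g\in\mathcal G_j$. These finite families depend on neither the MDP nor the data.

On the event of Lemma 9, choose $g\in\mathcal G_j$ within $t_j/4$ of $B_j$. The corresponding set $F_j\in\mathcal C_j$ satisfies
$$E_j\subset\{|B_j|>3t_j/4\}\subset F_j\subset\{|B_j|>t_j/4\}.$$
By Markov's inequality and Lemma 8(a),
$$\rho(F_j)\le2\mu(F_j)\le Cw_j. \tag{11}$$

**Step 2: estimating reachability.** Query $N$ independent points $x_i\sim\ell$. Append a uniform action to each next state to obtain $x_i'\in\mathcal X$. For each $j$, put $\delta_j=\lambda_j\log N$ and $\lambda=\delta_j^{2/(1+\beta)}$. For $F\in\mathcal C_j$, define
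$$\hat g_{j,F}(x)=\frac1N\sum_{i=1}^N\mathcal K^\lambda(x,x_i)\mathbf 1_F(x_i'),\qquad\mathcal K^\lambda(x,y)=\sum_k\frac{\eta_k}{\eta_k+\lambda}\varphi_k(x)\varphi_k(y).$$

Let $c_k$ be the coefficients of $U\mathbf 1_F$, so that $\sum c_k^2\le L^2$. The difference $U\mathbf 1_F-\mathbb E\hat g_{j,F}$ has coefficients $c_k\lambda/(\eta_k+\lambda)$. By Lemma 7(i), its supremum norm is at most $C\lambda^{(1-\beta)/2}=C\delta_j^{1-b}$.

Each summand is bounded by $C\lambda^{-\beta}$. Its second moment is at most
$$q(F)\int\mathcal K^\lambda(x,y)^2\,d\ell(y)\le Cq(F)\lambda^{-\beta}.$$
We also have $\lambda^{-\beta}\delta_j=\delta_j^{1-b}$. Since $N\lambda_j\ge1$,
$$\log\big(2N(J+1)|\mathcal C_j||\mathcal X_N|\big)\le CN\delta_j.$$
By Bernstein's inequality and a union bound, with probability at least $1-1/N$, for all $j$, $F\in\mathcal C_j$ and $x\in\mathcal X_N$,
$$|\hat g_{j,F}(x)-U\mathbf 1_F(x)|\le C\sqrt{q(F)\delta_j^{1-b}}+C\delta_j^{1-b}.$$

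Lemma 7(iii) and the inequality of arithmetic and geometric means then give a constant $C_3$ with
$$\Big|\max_{\mathcal X_N}\hat g_{j,F}-q(F)\Big|\le\tfrac12q(F)+C_3\delta_j^{1-b}.$$
Set $\hat q_j(F)=(\max_{\mathcal X_N}\hat g_{j,F}-C_3\delta_j^{1-b})_+$. On this event,
$$\hat q_j(F)\le\tfrac32q(F),\qquad q(F)\le2\hat q_j(F)+4C_3\delta_j^{1-b}. \tag{12}$$

**Step 3: choosing the design.** The little Grothendieck theorem [14, Section 5] states the following. If $W$ is a linear map of norm at most $L$ from real $\ell_\infty^k$ to a Hilbert space, some probability vector $\rho^0$ satisfies
$$\|Wv\|^2\le\frac\pi2L^2\sum_i\rho_i^0v_i^2\qquad\text{for all }v.$$

Choose one point in each nonempty atom of the finite algebra generated by $\bigcup_j\mathcal C_j$. Apply the theorem to $U$, restricted to functions constant on these atoms. Assumption 2 bounds its norm by $L$. We obtain a distribution $\rho^0$ on the chosen points with
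$$q(F)^2\le C\|U\mathbf 1_F\|_{\mathcal H}^2\le C\rho^0(F)\qquad\text{for all }F\in\textstyle\bigcup_j\mathcal C_j.$$

By the first inequality in (12), for a fixed constant $C_4$, some probability distribution $\rho$ on these points solves the finite linear system
$$C_4\,\rho(F)\ge\hat q_j(F)^2\qquad(0\le j\le J,\ F\in\mathcal C_j).$$
The learner selects a solution, or takes $\rho=\ell$ if there is none. By the second inequality in (12),
$$q(F)\le C\big(\rho(F)^{1/2}+\delta_j^{1-b}\big)\qquad(F\in\mathcal C_j). \tag{13}$$

**Step 4: the regression error.** The regression uses fresh samples, so Lemmas 8 and 9 apply conditionally on $\rho$. By Lemma 9, (11) and (13), except with probability $C/N$,
$$\Lambda(\tilde f-f)\le C\sqrt{\log N}\sum_{j=0}^J\sigma_j\big(w_j^{1/2}+\delta_j^{1-b}\big).$$

By (4), $\sum_j\sigma_jw_j^{1/2}\le CN^{-\xi_+}$. The sequence $\sigma_j\lambda_j^{1-b}$ is geometric, so its maximum is at an endpoint. It is at most $N^{-\xi_+}$ at $j=0$, and at most $CN^{-\xi_--(1-b)}$ at $j=J$. There are $O(\log N)$ terms, and $|\tilde f-f|\le2V_{\max}$ always. Hence
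$$\mathbb E\Lambda(\tilde f-f)\le CN^{-\xi_{\rm gen}}(\log N)^{5/2}.$$
Lemma 10 and the summation (6), with $\xi=\xi_{\rm gen}$, complete the proof. ∎
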